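# Minimax Rates for Bond Pricing over All Stationary Scalar Diffusions, with an Application to Bond Options

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately the current price of a bond can be estimated from the history of the short rate. The rate is a stationary scalar diffusion with a continuous marginal distribution, the market price of risk is zero, and interest is compounded at the sampling dates. No smoothness, moment or mixing-rate condition is imposed. For maturity $\tau$, sampling interval $\Delta$ and time span $T\ge\tau$, the minimax rate of convergence in probability is $(\tau/T)^{1/2}+\{\Delta^2/(\tau T)\}^{1/3}$. The first term cannot be improved even in a Cox-Ingersoll-Ross model with one unknown parameter. The parametric rate is therefore attainable over the whole class if and only if $T\Delta^4=O(\tau^5)$. The estimator is a weighted average of historical payoffs and needs no bandwidth choice. Corresponding upper bounds are proved for European bond options and for bounded monotone path-dependent claims.

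**Keywords:** Bond prices; bond options; scalar diffusions; minimax rates; persistence; local time.

**JEL classification numbers:** C14; C22; E43; G13.

## 1 Introduction

This paper asks how much accuracy is lost in pricing a bond when nothing is known about the drift and the volatility of the short rate. Let $X$ be a stationary, nonnegative scalar diffusion observed at times $0,\Delta,\dots,n\Delta=T$. If the market price of risk is zero and interest is compounded at the sampling dates, a zero-coupon bond of maturity $\tau=k\Delta$ has the price function

$$u(x)=E\Big\{\exp\Big(-\Delta\sum_{j=1}^kX_{j\Delta}\Big)\,\Big|\,X_0=x\Big\}.\tag{1}$$

The quantity to be estimated is the current price $u(X_T)$.

The usual approach estimates the coefficients of the diffusion and prices from the fitted model (Aït-Sahalia, 1996; Stanton, 1997; Jiang, 1998). The persistence of interest rates is a serious obstacle. It distorts kernel estimates of the drift (Chapman and Pearson, 2000) and biases prices computed from parametric estimates (Phillips and Yu, 2005).

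Gospodinov and Hirukawa (2008) propose asymmetric kernels to handle the boundary and the sparse regions of the data. Their simulations contain a surprising finding. In a highly persistent Cox-Ingersoll-Ross (CIR) model, the nonparametric bond price has standard deviation 0.025, against 0.032 for a least squares fit that uses the true functional forms. The nonparametric option price is also much less biased. Their theory does not address this finding. It gives rates slower than the parametric one for smooth regression functions, under conditions on the mixing coefficients.

We show that nonparametric prices can attain the parametric rate uniformly over stationary scalar diffusions, however rough or persistent. The minimax rate in probability for (1) is

$$\Big(\frac\tau T\Big)^{1/2}+\Big(\frac{\Delta^2}{\tau T}\Big)^{1/3},\tag{2}$$

with no logarithmic factor and with constants that do not depend on the diffusion. The first term is unavoidable even when the process is known up to one CIR parameter. The second is the whole cost of not knowing the model, and it does not affect the rate when $T\Delta^4=O(\tau^5)$. The upper bound extends to bond options, although their payoffs involve the unknown bond price function. Our estimator differs from the kernel plug-in estimator, for which we make no claim.

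The closest earlier work on prices is Kristensen (2008), who derives limit distributions of plug-in prices for a fixed, smooth model. Root-$T$ estimation of some other nonparametric quantities from a continuous record is classical (Kutoyants, 2004). For the coefficients themselves, Bandi and Phillips (2003) give pointwise limit theory under recurrence, and Gobet, Hoffmann and Reiß (2004) obtain minimax rates at fixed $\Delta$ for smooth, nondegenerate diffusions on a compact interval. None of these results is uniform over the class considered here. For $k=1$, the exponent $1/3$ in (2) is familiar from monotone regression (Mösching and Dümbgen, 2020).

Several ideas are borrowed. Falahatgar *et al.* (2016), Han, Jana and Wu (2021) and Han, Jiang and Wu (2024) show, for finite Markov chains, hidden Markov models and renewal processes, that prediction from the observed past needs no mixing condition. Forecasting from past analogues of the present state goes back to Lorenz (1969). A pilot sample followed by a quota of visits to each state is used for finite chains in the preprint arXiv:2612.18822. The reduction of a bond option to a critical short rate is due to Jamshidian (1989).

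Section 2 defines the estimators and states the upper bounds. Section 3 gives the lower bounds for spot rate models, and Section 4 concludes. The appendices contain the proofs.

We write $[y,z]$ for the closed interval between $y$ and $z$, in either order. $P_x$ and $E_x$ refer to the diffusion started at $x$. A function of a path is nonincreasing if it is so for the pointwise order. The letters $c$ and $C$ denote positive constants that may change from line to line and depend at most on a prescribed probability $\varepsilon$.

## 2 Nonparametric Pricing Using a Single Time Series

### 2.1 Nonparametric Price Estimators

Fix integers $1\le h\le k\le n$. We consider discounted payoffs and prices of the form

$$\Phi(\xi_1,\dots,\xi_k)=\beta(\xi_1)\cdots\beta(\xi_h)\,\phi(\xi_h,\dots,\xi_k),\qquad u(x)=E_x\Phi(X_\Delta,\dots,X_{k\Delta}),\tag{3}$$

where $\beta$ and $\phi$ are known. Before date $h$ the path matters only through discounting. The bond (1) has $\beta(x)=e^{-\Delta x}$, $h=k$ and $\phi=1$.

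The data are read backwards. Put $Z_t=X_{T-t\Delta}$, so that $Z_0$ is the current rate. A stationary scalar diffusion is reversible, so stretches of $Z$ are valid scenarios for the future. For an integer $m\ge k$, let

$$r_m=(k/m)^{1/2}+(mh)^{-1/3},\qquad L=\lceil1/r_m\rceil,\qquad K=\lfloor m/L\rfloor .$$

Cut the line into $L$ right-closed *bins* $b_1<\dots<b_L$ at the order statistics of ranks $K,2K,\dots,(L-1)K$ of the pilot sample $Z_1,\dots,Z_m$.

A *sweep* starting at time $S$ selects, for each bin $b$, the first $K$ integer times $t>S$ with $Z_t\in b$. It ends $k$ steps after its last selected time. The *run* with pilot length $m$ consists of three consecutive sweeps, the first starting at time $m$. They give the following statistics.

1. $\bar\phi(b)$ is the average of $\phi(Z_t,\dots,Z_{t+k-h})$ over the times selected for $b$ in the first sweep. It is needed only for options.
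2. $\hat\nu(b)$ is the frequency of the event $Z_{t+1}\in b$ among the times selected for the bin of $Z_0$ in the second sweep.
3. $\bar\Phi(b)$ is the average of $\Phi(Z_t,\dots,Z_{t+k-1})$ over the times selected for $b$ in the third sweep.

Define

$$\hat u_m=\sum_b\hat\nu(b)\,\bar\Phi(b).\tag{4}$$

The estimator $\hat u$ is $\hat u_m$ for the largest $m\in\{k,2k,4k,\dots\}$ whose run ends by time $n$. If there is no such $m$, put $\hat u=0$.

A European call with expiry $h\Delta$ and strike $\kappa\in[0,1]$ has the price function

$$u^{c}(x)=E_x\big[\beta(X_\Delta)\cdots\beta(X_{h\Delta})\{B(X_{h\Delta})-\kappa\}_+\big],\qquad B(z)=E_z\phi(X_0,\dots,X_{(k-h)\Delta}).$$

For a call on a zero-coupon bond, $\phi=\beta(\xi_{h+1})\cdots\beta(\xi_k)$. Estimate the exercise region by $\hat R=b_1\cup\dots\cup b_{\hat\imath}$, where $\hat\imath$ is the smallest maximizer of $\sum_{j\le i}\{\bar\phi(b_j)-\kappa\}$ over $0\le i\le L$. The estimator $\hat u^c$ is obtained by applying (4), with the same choice of $m$, to the payoff

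$$\beta(\xi_1)\cdots\beta(\xi_h)\{\phi(\xi_h,\dots,\xi_k)-\kappa\}\mathbf 1\{\xi_h\in\hat R\}.\tag{5}$$

With a continuous record no bins are needed. Put $Z_t=X_{T-t}$, $\sigma_1=0$ and $\sigma_{i+1}=\inf\{t\ge\sigma_i+\tau:Z_t=Z_0\}$. For a functional $\Phi$ of a path on $[0,\tau]$, let

$$\tilde u=\frac1N\sum_{i=1}^N\Phi(Z_{\sigma_i+t},\,0\le t\le\tau),\qquad N=\max\{i:\sigma_i+\tau\le T\}.$$

### 2.2 Uniform Convergence Rates of Estimators

Two conditions are used.

**(A1)** $X$ is a regular, conservative diffusion on an interval $I$, with scale function $s$ and speed measure $\pi$, so that its generator is $(d/d\pi)(d/ds)$. The measure $\pi$ is an atomless probability measure, and $X_0$ has law $\pi$. The process is instantaneously reflected at any endpoint that it can reach.

**(A2)** The functions $\beta$ and $\phi$ are measurable and nonincreasing, with values in $[0,1]$.

Any finite speed measure can be normalized to have mass one. Thus (A1) requires only that the diffusion be stationary and have no sticky points. It covers the stationary models of Cox, Ingersoll and Ross (1985), with or without the Feller condition, and of Ahn and Gao (1999).

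**Theorem 1.** *For every $\varepsilon>0$ there is a constant $C_\varepsilon$, depending only on $\varepsilon$, such that under (A1) and (A2), for all $\Delta>0$ and $1\le h\le k\le n$,*

$$P\Big[|\hat u-u(X_T)|>C_\varepsilon\big\{(k/n)^{1/2}+(nh)^{-1/3}\big\}\Big]\le\varepsilon.$$

**Proof.** Given in Appendix A.1.1. ■

**Theorem 2.** *Under (A1) and (A2), the bound of Theorem 1 also holds for $|\hat u^c-u^c(X_T)|$, for every strike $\kappa\in[0,1]$.*

**Proof.** Given in Appendix A.1.2. ■

The next result covers continuous compounding and holds in expectation.

**Theorem 3.** *Suppose that (A1) holds and that $X$ is observed on all of $[0,T]$, where $T\ge\tau$. Let $\Phi$ be a measurable, nonincreasing functional of a path on $[0,\tau]$ with values in $[0,1]$, and put $u(x)=E_x\Phi$. Then, for an absolute constant $C$,*

$$E|\tilde u-u(X_T)|\le C(\tau/T)^{1/2}.$$

**Proof.** Given in Appendix A.2. ■

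#### 2.2.1 Discussion of results

**Persistence.** A persistent rate offers few independent analogues of its current value. It also moves little before maturity, so a monotone payoff is nearly certain from most starting points. The two effects offset each other for every diffusion. The function $\Gamma_\tau$ of Appendix B measures the clustering of visits to a point. Lemma B1(c) shows that the probability of reaching a level before maturity decays exponentially in the integral of this same function.

**Choice of estimator.** Like the Nadaraya-Watson estimator, (4) is an average of observed payoffs with nonnegative weights. Its kernel $\hat\nu$ is asymmetric and is estimated from the data, being the one-step transition law of the process. Only the first step is estimated from the single bin of $Z_0$. That step changes the price by a random amount with variance of order at most $1/h$, which accounts for the factor $h^{-1/3}$.

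**Scope.** By linearity, Theorem 1 extends to differences of payoffs satisfying (A2), and hence to nondecreasing $\phi$. Put options follow from Theorems 1 and 2 by parity. The choice $h=1$, $\beta=1$ covers every bounded monotone function of the sampled path. The bounds concern the price at the last observation, not at a fixed design point, which the process might not visit during the sample.

## 3 Lower Bounds: Diffusion Models of Spot Rate

We now take $u$ to be the bond price (1). Measure time in units of the maturity, so that $\tau=1$, $\Delta=1/k$ and $T=n/k$. This loses no generality, since rescaling time and the rate together leaves (1) unchanged.

**Theorem 4.** *There is an absolute constant $c>0$ such that the following hold for every estimator $\check u$ based on $X_0,X_\Delta,\dots,X_T$.*

*(a) If $k\le n$, then*

$$\sup P\{|\check u-u(X_T)|\ge c(k/n)^{1/2}\}\ge c,$$

*where the supremum is over the stationary CIR processes $dX_t=(\theta-X_t)dt+\sqrt{2X_t}\,dW_t$ with $2\le\theta\le3$.*

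*(b) If $k^5\le n$, then*

$$\sup P\{|\check u-u(X_T)|\ge c(nk)^{-1/3}\}\ge c,$$

*where the supremum is over stationary reflected diffusions on $[0,1]$ with smooth coefficients, uniform marginal law and squared volatility between 1 and 3.*

**Proof.** Given in Appendix A.3. ■

Call a rate *minimax in probability* if one estimator attains it in the sense of Theorem 1 and every estimator obeys a lower bound of the form in Theorem 4. The inequality $(nk)^{-1/3}\le(k/n)^{1/2}$ is equivalent to $n\le k^5$. Theorems 1 and 4 therefore give the following.

**Corollary 1.** *Over the nonnegative diffusions satisfying (A1), and for $1\le k\le n$, the minimax rate in probability for the current price of the bond (1) is (2). It has the parametric order $(\tau/T)^{1/2}$ if and only if $T\Delta^4=O(\tau^5)$.*

The bonds of maturities $h\Delta$ and $k\Delta$ both have the form (3). Hence the rate in Theorem 1 cannot be improved over that class of claims for any $h\le k\le n$.

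In the experiment of Gospodinov and Hirukawa (2008), $n=600$, $k=156$ and, for the option, $h=52$. The two terms of Theorem 1 are then about 0.51 and 0.03. That design lies well inside the regime in which knowing the functional forms does not improve the rate.

## 4 Conclusion

For a stationary scalar diffusion with zero market price of risk, the current bond price can be estimated at the rate (2), and no faster in the worst case. Neither smoothness nor a mixing rate is needed, and a corresponding upper bound holds for bond options. The results concern rates only. The constants have not been optimized, and the estimator splits the sample. Open problems include efficient estimation, early exercise, an unknown market price of risk, and bounds in expectation for discrete data.

## A Appendix A: Proofs of Theorems

The estimators depend on the data only through order relations and payoffs. In A.1 and A.2 we therefore replace $X$ by $s(X)$ and work in natural scale. Appendix B defines the transition density $p_t$, the diagonal Green function $\Gamma_t$, the hitting probability $Q_t$ and the local time $\ell_t$.

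Extend $X$ to negative times. Then $Z$ is defined for all $t\ge0$ and has the law of $X$. Write $\mathcal F_t$ for its filtration and $x=Z_0$. Runs are carried out on this infinite path.

Let $\Psi$ be a nonincreasing functional, with values in $[0,1]$, of the path up to time $t$. Then $\Psi=\int_0^1\mathbf 1\{\Psi>\vartheta\}\,d\vartheta$. Unless the indicator is constant, let $y_\vartheta\in I$ be the supremum of the constant paths on which it equals one. It equals one on paths staying below $y_\vartheta$, and zero on paths staying above. Hence

$$E_z\big|\mathbf 1\{\Psi>\vartheta\}-P_z(\Psi>\vartheta)\big|\le2Q_t(z,y_\vartheta).\tag{6}$$

Also, $z\mapsto E_z\Psi$ is nonincreasing. To see this, run two copies independently until they meet, and together afterwards.

### A.1 Proofs of Theorems 1 and 2

Three lemmata are needed. Take $\Delta=1$, fix $m$, and put

$$r=r_m,\qquad\Gamma=\Gamma_m,\qquad g=\Gamma(x),\qquad\rho(dy)=dy/\Gamma(y).$$

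Since $h\le k$, we have $r\ge\{(k/m)^{1/2}\}^{2/5}\{(mk)^{-1/3}\}^{3/5}=m^{-2/5}$. For $m/k$ large, it follows that

$$m^{3/5}/4\le mr/4\le K\le mr,\qquad L\le2/r\le K.\tag{7}$$

Ties have probability zero, so each bin holds between $K$ and $2K$ pilot values.

Given a constant $\Lambda$, define

$$V(y)=\big\{z\in I:\pi([y,z])\max\{\Gamma(y),\Gamma(z)\}\le2\Lambda K\big\}.$$

The relation $z\in V(y)$ is symmetric. By $\Gamma\ge m$ and Fubini's theorem, for every $\sigma$-finite measure $\mu$,

$$\pi(V(y))\le\frac{4\Lambda K}{\Gamma(y)}\le4\Lambda r,\qquad\int\mu(V(y))\,\pi(dy)\le4\Lambda K\int\frac{d\mu}{\Gamma}.\tag{8}$$

Lemma B1(b), Lemma B1(c) and the Cauchy-Schwarz inequality now give, for $j\le k$,

$$E\rho(V(X_0))\le16\Lambda r,\qquad E\rho([X_0,X_j])\le ek\int\frac{dy}{\Gamma_k\Gamma_m}\le4er.\tag{9}$$

**Lemma A1.** *For every $\varepsilon>0$ there are $\eta\in(0,1/2]$ and integers $\Lambda,m_0$, depending only on $\varepsilon$, with the following property. Put $\mathcal B=\{y\in I:|y-x|\le\eta g\}$. If $m\ge m_0k$, then with probability at least $1-\varepsilon$:*

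*(i) the run ends by time $\Lambda m$, and $|Z_t-x|\le\Lambda g$ throughout the run;*

*(ii) $\pi(b\cap\mathcal B)\le\Lambda K/g$ for every bin $b$;*

*(iii) the bin of $x$ is contained in $\mathcal B$.*

**Proof of Lemma A1.** Each assertion below holds with probability as close to one as desired, for constants that do not depend on the diffusion. By (P3),

$$P_x\{\ell_t(x)\le l\}\le2l/\Gamma_t(x),\qquad P_x\{\ell_t(x)\ge l\}\le e\Gamma_t(x)/l.\tag{10}$$

For the first inequality, note that an independent exponential time with mean $t$ is less than $t$ with probability greater than $1/2$.

**(i)** Fix an integer $A\ge1$. We have $\Gamma_{Am}(x)\le Ag$. By (10) and (P4), there is $A_1$ such that the path stays within $A_1g$ of $x$ until time $Am$, and $\sup_y\ell_{Am}(y)\le A_1g$.

By (P4) again, there is $A_2$ such that, once the local time at $x$ exceeds $A_2g$, the local time is at least $3A_1g$ at all points of $I$ within $A_1g$ of $x$. By (10) and Lemma B1(b),

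$$P\{\ell_{A'm}(x)\le A_2g\}\le2A_2\int\frac{\Gamma_m}{\Gamma_{A'm}}\,d\pi\le\frac{8A_2}{\sqrt{A'}}.$$

For a large integer $A'$, therefore, $\ell_{A'm}\ge3\ell_{Am}$ everywhere. Each bin is then occupied during $(Am,A'm]$ at least twice as long as during $(0,m]$.

For $m$ large, Lemma B2 and (7) show that the visit counts and occupation times of all intervals differ by at most $K/4$ at each of the times $m$, $Am$ and $A'm$. Each bin thus receives at least $2(K-K/4)-K/2=K$ visits during $(Am,A'm]$. So a sweep that starts by time $Am$ ends by time $(A'+1)m$. Apply this three times, beginning with $A=1$, and then bound the range of the path once more.

**(ii)** Let $\epsilon>0$ be small. Apply (10) and (P4) with $l=\epsilon g$ and $D=\epsilon^2g$. Except with probability $18\epsilon$, we get $\ell_m\ge\eta g$ on $\mathcal B$, where $\eta=\epsilon^2$. By Lemma B2, each bin is occupied for at most $3K$ time units during $(0,m]$. Hence $\eta g\,\pi(b\cap\mathcal B)\le3K$. Choose $\Lambda$ large enough for both (i) and (ii).

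**(iii)** On $\mathcal B$ we have $g/2\le\Gamma\le3g/2$. Under (ii), therefore,

$$b\cap\mathcal B\subset V(y)\quad\text{for every bin }b\text{ and every }y\in b\cap\mathcal B.\tag{11}$$

Call a bin *inner* if it is contained in $\mathcal B$. If $|y-x|>\eta g/2$, then $\rho([x,y])\ge\eta/3$. If $|y-x|\le\eta g/2$ and the bin of $y$ is not inner, that bin joins $y$ to the edge of $\mathcal B$, and (11) gives $\rho(V(y))\ge\eta/3$. Thus

$$\mathbf 1\{\text{the bin of }y\text{ is not inner}\}\le(3/\eta)\{\rho([x,y])+\rho(V(y))\}.\tag{12}$$

Take $y=x$ and use (9). The probability that (ii) holds and (iii) fails is at most $48\Lambda r/\eta$, which is small for large $m_0$. ■

Let $\Omega$ be the event of Lemma A1, and let $\Omega_1\in\mathcal F_m$ be the event that (ii) and (iii) hold. Let $S$ be the end of the second sweep, and put

$$\Omega_2=\Omega_1\cap\{S\le\Lambda m,\ |Z_S-x|\le\Lambda g\}\supset\Omega.$$

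We use the following weights.

- $\iota_t=1$ if $\Omega_1$ holds and $t\le\Lambda m$ is selected for the bin of $x$ in the second sweep. Otherwise $\iota_t=0$.
- $a(z)=\hat\nu(b)/K$ if $\Omega_2$ holds and $z$ lies in an inner bin $b$. Otherwise $a(z)=0$.
- $a_t=a(Z_t)$ if $t\le\Lambda m$ is selected in the third sweep. Otherwise $a_t=0$.

Both $\iota_t$ and $a_t$ are $\mathcal F_t$-measurable, and $\int a\,d\pi\le\Lambda/g$. Let $\delta$ be the total $\hat\nu$-weight of the bins that are not inner.

**Lemma A2.** *For nonrandom, nonnegative measurable functions $f$:*

*(a) $E\{K^{-1}\sum_t\iota_tf(Z_t,Z_{t+1})\}\le C\,Ef(X_0,X_1)$;*

*(b) $E\{\sum_ta_tf(Z_t)\mid\mathcal F_S\}\le Cg\int af\,d\pi$ and $E\{g\int af\,d\pi\}\le C\int f\,d\pi$;*

*(c) $E(\mathbf 1_\Omega\,\delta)\le Cr$ and $E\sum_ta_t\,\rho([x,Z_t])\le Cr$.*

**Proof of Lemma A2.** By Lemma B1(a),

$$\sum_{j=1}^{\Lambda m}p_j(y,z)\le Cg\le2C\,\Gamma(z)\qquad\text{if }|y-x|\le\Lambda g\text{ and }z\in\mathcal B.\tag{13}$$

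**(a)** Put $\bar f(z)=E_zf(z,X_1)$. If $\iota_t=1$, then $Z_t\in V(x)\cap\mathcal B$. By (13), the left side is at most

$$CK^{-1}\int\pi(dx)\int_{V(x)}\Gamma\bar f\,d\pi.$$

Now apply (8) with $d\mu=\Gamma\bar f\,d\pi$.

**(b)** The first inequality follows from (13) and the strong Markov property at $S$. By (11),

$$g\int af\,d\pi\le2K^{-2}\sum_t\iota_t\int_{V(Z_{t+1})}\Gamma f\,d\pi.$$

Part (a) and (8) give the second inequality.

**(c)** If $\iota_t=1$, then $[x,Z_t]\subset V(Z_t)$. By (11) and (12), both random variables are at most

$$CK^{-1}\sum_t\iota_t\big\{\rho(V(Z_t))+\rho([Z_t,Z_{t+1}])+\rho(V(Z_{t+1}))\big\}.$$

Apply part (a) and (9). ■

**Lemma A3.** *Fix $y_0\in I$. Suppose that $\epsilon_t$ is $\mathcal F_{t+k}$-measurable and $|\epsilon_t|\le1$. Suppose also that, on $\{a_t>0\}$,*

$$E(\epsilon_t\mid\mathcal F_t)=0,\qquad E(|\epsilon_t|\mid\mathcal F_t)\le2Q_k(Z_t,y_0).$$

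*Then $E|\sum_ta_t\epsilon_t|\le Cr$.*

**Proof of Lemma A3.** Moving out from $y_0$ in both directions, partition $I$ into consecutive intervals $J_l$ with $\int_{J_l}\Gamma_k\,d\pi=k$. Index them by integers, starting next to $y_0$. An outermost interval may have a smaller integral. By Lemma B1(c), $2Q_k(\cdot,y_0)\le q_l:=Ce^{-|l|}$ on $J_l$.

Fix $l$ and write $a_t\mathbf 1\{Z_t\in J_l\}=a_t'+a_t''$. The first part is used when the bin of $Z_t$ is contained in $J_l$, and the second otherwise.

If $a_t''>0$, the bin of $Z_t$ is inner and contains an endpoint $y$ of $J_l$, so $Z_t\in V(y)$. Lemma A2(b) and (8) give $E\sum_ta_t''|\epsilon_t|\le Cq_lr$.

Terms $a_t'\epsilon_t$ that are at least $k$ steps apart are orthogonal. Hence

$$E\Big(\sum_ta_t'\epsilon_t\Big)^2\le q_l\Big\{E\sum_t(a_t')^2+2E\sum_t\sum_{j=1}^ka_t'a_{t+j}'\Big\}\equiv q_l(D_1+2D_2).$$

For $D_2$, use Lemma B1(a), Lemma A2(b) and the Cauchy-Schwarz inequality:

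$$\begin{aligned}D_2&\le e\,E\Big\{\sum_ta_t'\,\Gamma_k^{1/2}(Z_t)\int_{J_l}a\,\Gamma_k^{1/2}d\pi\Big\}\le C\,E\Big\{g\Big(\int_{J_l}a\,\Gamma_k^{1/2}d\pi\Big)^2\Big\}\\&\le C\,E\int_{J_l}a\,\Gamma_k\,d\pi\le\frac Cm\,E\Big\{g\int_{J_l}a\,\Gamma_k\,d\pi\Big\}\le\frac{Ck}m.\end{aligned}$$

For $D_1$, let $\sum'$ run over the inner bins contained in $J_l$. Then $D_1\le K^{-1}E\{\mathbf 1_{\Omega_2}\sum'\hat\nu(b)^2\}$. Put

$$\bar\nu(b)=K^{-1}\sum_t\iota_tP_{Z_t}(X_1\in b).$$

On $\Omega_2$ we have $\hat\nu(b)=K^{-1}\sum_t\iota_t\mathbf 1\{Z_{t+1}\in b\}$. The bins are $\mathcal F_m$-measurable, so orthogonality of martingale differences gives

$$E\Big[\mathbf 1_{\Omega_2}\sum_b\{\hat\nu(b)-\bar\nu(b)\}^2\Big]\le1/K.$$

On $\Omega_1$ an inner bin has $\pi(b)\le\Lambda K/m$. The Cauchy-Schwarz inequality therefore gives

$${\sum}'\bar\nu(b)^2\le\frac{\Lambda K}m\cdot\frac1K\sum_t\iota_t\int_{J_l}p_1(Z_t,z)^2\,\pi(dz).$$

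By Lemma A2(a), the mean of the right side is at most $C(K/m)\int_{J_l}p_2(z,z)\,\pi(dz)$. Since $p_2(z,z)\le p_1(z,z)\le e\Gamma_k(z)$, this is at most $CKk/m$. Thus $D_1\le C(k/m+K^{-2})\le Cr^2$.

The contribution of $J_l$ is at most $C(q_l+q_l^{1/2})r$. Summing over $l$ proves the lemma. ■

#### A.1.1 Proof of Theorem 1

Let $v(z)=E_z\Phi(X_0,\dots,X_{k-1})$, and let $\mathsf P$ be the one-step transition operator. Then $u=\mathsf Pv$, and both functions are nonincreasing. Let $\bar v(b)$ be the average of $v(Z_t)$ over the times selected for $b$ in the third sweep. On $\Omega$ we have $\hat u_m-u(x)=U_1+U_2+U_3+U_4$, where

$$U_1=\sum_b\hat\nu(b)\{\bar\Phi(b)-\bar v(b)\},\qquad U_2=\sum_b\hat\nu(b)\bar v(b)-\frac1K\sum_t\iota_tv(Z_{t+1}),$$

$$U_3=\frac1K\sum_t\iota_t\{v(Z_{t+1})-u(Z_t)\},\qquad U_4=\frac1K\sum_t\iota_t\{u(Z_t)-u(x)\}.$$

The term $U_1$ differs by at most $\delta$ from $\sum_ta_t\{\Phi(Z_t,\dots,Z_{t+k-1})-v(Z_t)\}$. Write $\Phi$ as an integral of indicators. By (6), Lemma A3 applies to each of them. Together with Lemma A2(c), this gives $E\mathbf 1_\Omega|U_1|\le Cr$.

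Let $\mu_v$ and $\mu_u$ be the Stieltjes measures of $-v$ and $-u$. Each has mass at most one. By (11),

$$|U_2|+|U_4|\le\delta+\frac1K\sum_t\iota_t\{\mu_v(V(Z_{t+1}))+\mu_u(V(Z_t))\}.$$

Lemma A2 and (8) give $E\mathbf 1_\Omega(|U_2|+|U_4|)\le Cr$.

The term $U_3$ is a sum of martingale differences. By Lemma A2(a), with inner products in $L^2(\pi)$,

$$EU_3^2\le CK^{-1}(\|v\|^2-\|\mathsf Pv\|^2)\le2CK^{-1}\langle v,v-\mathsf Pv\rangle.$$

The operator $\mathsf S=\beta^{1/2}\mathsf P\beta^{1/2}$ is self-adjoint with spectrum in $[0,1]$. We have $v=\beta^{1/2}v_0$, where $v_0=\mathsf S^{h-1}(\beta^{1/2}B)$. Therefore

$$\langle v,v-\mathsf Pv\rangle\le\langle v_0,v_0-\mathsf Sv_0\rangle\le\sup_{0\le\lambda\le1}\lambda^{2h-2}(1-\lambda)\le1/h.$$

Hence $EU_3^2\le C/(mrh)\le Cr^2$, because $r^3\ge1/(mh)$.

We have shown that $E\mathbf 1_\Omega|\hat u_m-u(x)|\le Cr_m$. By Markov's inequality, for every $\varepsilon>0$ there are $C$ and $m_0$ such that

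$$P\{|\hat u_m-u(x)|>Cr_m\}\le\varepsilon\qquad\text{for all }m\ge m_0k.\tag{14}$$

It remains to allow for the choice of $m$. Take $\Lambda$ from Lemma A1, and suppose that $n/k$ is large. Let $m_1$ be the largest candidate with $\Lambda m_1\le n$, so that $m_1>n/(2\Lambda)$. With probability at least $1-\varepsilon$ its run ends by time $n$, and the selected $m$ then lies in $[m_1,n]$.

This range contains at most $M=1+\log_2(2\Lambda)$ candidates, each with $r_m\le(2\Lambda)^{1/2}r_n$. Apply (14) to each of them with $\varepsilon/M$ in place of $\varepsilon$. The total failure probability is at most $2\varepsilon$.

This proves the theorem when $n/k$ exceeds a constant depending only on $\varepsilon$. Otherwise $r_n$ is bounded below, and the claim holds because the error is bounded. ■

#### A.1.2 Proof of Theorem 2

It suffices to prove (14) for the option, since the choice of $m$ is handled as before. Let $R=\{B>\kappa\}$, which is an initial segment of $I$. With $R$ in place of $\hat R$, the payoff (5) has price $u^c$. It then has the form $\Phi_1-\kappa\Phi_2$ with both payoffs satisfying (A2), so (14) applies to it.

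Put $f=|B-\kappa|\,|\mathbf 1_{\hat R}-\mathbf 1_R|$. On $\Omega$, replacing $R$ by $\hat R$ changes the estimator by at most

$$\delta+\Big|\sum_ta_t\epsilon_t\Big|+\sum_ta_tf(Z_{t+h-1}),\tag{15}$$

where, with $\xi_j=Z_{t+j-1}$,

$$\epsilon_t=\beta(\xi_1)\cdots\beta(\xi_h)\{\phi(\xi_h,\dots,\xi_k)-B(\xi_h)\}(\mathbf 1_{\hat R}-\mathbf 1_R)(\xi_h).$$

The set $\hat R$ is known before the third sweep. Write $\phi$ as an integral of indicators. By (6) and the Markov property at $t+h-1$, each component of $\epsilon_t$ satisfies the conditions of Lemma A3. Thus the first two terms of (15) have mean at most $Cr$ on $\Omega$. The last term is treated in three steps.

**(i) A bound on $f$ over the bins.** Let $\bar B(b)$ be the average of $B(Z_t)$ over the times selected for $b$ in the first sweep. On $\Omega$ we have $\sum_{j\le i}\{\bar\phi(b_j)-\bar B(b_j)\}=M_i$, where

$$M_i=K^{-1}\sum_t\{\phi(Z_t,\dots,Z_{t+k-h})-B(Z_t)\}.$$

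The sum is over the times $t\le\Lambda m$ selected for $b_1,\dots,b_i$ in that sweep.

For $i<i'$, write $K(M_{i'}-M_i)=\sum_t\alpha_te_t$. Here $\alpha_t\in\{0,1\}$ is adapted and $\sum_t\alpha_t\le K(i'-i)$. The variable $e_t$ is $\mathcal F_{t+k}$-measurable, is bounded by one, and has mean zero given $\mathcal F_t$.

Apply Hoeffding's exponential supermartingale to each residue class of $t$ modulo $k$, and combine the classes by Hölder's inequality. For every real $\lambda$,

$$E\exp\Big(\lambda\sum_t\alpha_te_t-\tfrac12k\lambda^2\sum_t\alpha_t\Big)\le1.$$

So $M_{i'}-M_i$ is sub-Gaussian with variance factor $k(i'-i)/K$. The chaining inequality for sub-Gaussian processes (van der Vaart and Wellner, 1996, Corollary 2.2.8) and (7) give

$$E\max_i|M_i|\le C(kL/K)^{1/2}\le C.$$

Compare the criterion at $\hat\imath$ with its value at the number of bins contained in $R$. At most one bin meets both $R$ and its complement, and the oscillations of $B$ over the bins add up to at most one. On $\Omega$ this gives

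$$\sum_b\sup_bf\le3+2\max_i|M_i|.$$

Remove from $\Omega$ a further event of probability at most $\varepsilon$, so that the right side is bounded by a constant. Lemma A1(ii) then gives

$$\int_{\mathcal B}f\,d\pi\le C_1K/g.\tag{16}$$

**(ii) A nonrandom majorant.** Let $U(z)$ consist of the points $y\in I$ with $|y-z|\le\eta\Gamma(z)/4$ that satisfy the following restriction. If $z\in R$, then $y\in R$ and $y\ge z$. If $z\notin R$, then $y\notin R$ and $y\le z$. Define

$$f^*(z)=|B(z)-\kappa|\ \mathbf 1\Big\{\int_{U(z)}|B-\kappa|\,d\pi\le2C_1K/\Gamma(z)\Big\}.$$

Suppose that $f(z)>0$ and $|z-x|\le\eta g/2$. Then $U(z)\subset\mathcal B$. Since $R$ and $\hat R$ are initial segments, $f=|B-\kappa|$ on $U(z)$. Thus (16) gives $f(z)=f^*(z)$. It follows that, for all $z$,

$$f(z)\le f^*(z)+(3/\eta)\,\rho([x,z]).\tag{17}$$

**(iii) The mean of the majorant.** Partition $I$ into intervals $J$ with $\rho(J)=\eta/8$, except for at most two shorter ones. Since $|(\log\Gamma)'|\le1/\Gamma$, the function $\Gamma$ varies by a factor of at most two on each $J$. In particular, the length of $J$ is at most $\eta\Gamma(z)/4$ for every $z\in J$.

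For $z\in J\cap R$, therefore, $U(z)$ contains $J\cap R\cap[z,\infty)$. Under a finite measure, the points whose upper tail has mass at most $\vartheta$ form a set of mass at most $\vartheta$. Apply this to $|B-\kappa|\,d\pi$ on $J\cap R$, and argue symmetrically on $J\setminus R$. We obtain $\int_Jf^*d\pi\le CK/\inf_J\Gamma$. By Lemma B1,

$$\int f^*d\pi\le CK\Big(\frac2m+\frac{16}\eta\int\frac{dy}{\Gamma^2}\Big)\le Cr.$$

Finally, insert (17) into (15) and use

$$\rho([x,Z_{t+h-1}])\le\rho([x,Z_t])+\rho([Z_t,Z_{t+h-1}]).$$

By Lemma A2(b), Lemma A2(c), stationarity and (9), the last term of (15) has mean at most $Cr$ on the retained event. Markov's inequality gives (14). ■

### A.2 Proof of Theorem 3

We may assume that $T\ge2\tau$. The estimator is linear in $\Phi$, so it suffices to treat an indicator with a critical level $y_0$ as in (6). Condition on $x$, and put

$$q=Q_\tau(x,y_0),\qquad\gamma=\Gamma_\tau(x)/\Gamma_T(x)\le1.$$

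The process is recurrent. By the strong Markov property, the pieces of path between successive times $\sigma_i$ are independent and identically distributed.

No local time at $x$ accrues between $\tau$ and $\sigma_2$. Hence

$$\Gamma_T(x)=E_x\int_0^\infty e^{-t/T}d\ell_t(x)\le e\Gamma_\tau(x)+\Gamma_T(x)\,E_xe^{-\sigma_2/T}.$$

It follows that $1-E_xe^{-\sigma_j/T}\le ej\gamma$. Therefore $P_x(N<j)\le P_x(\sigma_j>T/2)\le Cj\gamma$.

Let $M_j$ be the average of the first $j$ payoffs, minus $u(x)$. A centered payoff has second and fourth moments at most $q$, so $E_xM_j^4\le4q/j^2$. Doob's inequality for this reversed martingale gives $E_x\sup_{i\ge j}M_i^4\le Cq/j^2$. Split according to $2^l\le N<2^{l+1}$ and use Hölder's inequality:

$$E_x|M_N|\le Cq^{1/4}\sum_{l\ge0}2^{-l/2}\min(1,2^l\gamma)^{3/4}\le Cq^{1/4}\gamma^{1/2}.$$

Now integrate over $x$. By $\Gamma_T\ge T$, the Cauchy-Schwarz inequality and Lemma B1(c),

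$$(E|M_N|)^2\le\frac CT\int Q_\tau(x,y_0)^{1/2}\,\Gamma_\tau(x)\,\pi(dx)\le\frac{C\tau}T\int_0^\infty e^{-z/2}dz.\qquad■$$

### A.3 Proof of Theorem 4

**Part (a).** Compare $\theta=2$ with $\theta=2+\delta$, where $\delta=c_0T^{-1/2}$. The marginal law is Gamma with shape $\theta$ and scale one. By Girsanov's theorem, the Kullback-Leibler divergence between the two continuous records is at most

$$C\delta^2+\tfrac14\delta^2T\,E_{\theta=2}(1/X_0)\le Cc_0^2.$$

For small $c_0$, their total variation distance is at most $1/4$.

The CIR Laplace transform is

$$E_xe^{-\lambda X_t}=\{1+\lambda(1-e^{-t})\}^{-\theta}\exp\Big\{-\frac{\lambda e^{-t}x}{1+\lambda(1-e^{-t})}\Big\}.$$

Iterating it gives $u_{2+\delta}=A^\delta u_2$. Here $A=Ee^{-Y}$, where $Y=k^{-1}\sum_{j=1}^kX_{j/k}$ for the process with $\theta=1$ started at zero. For that process $X_t$ is exponential with mean $1-e^{-t}$. Thus $EY\ge1/e$ and $EY^2\le2$, and

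$$A\le Ee^{-Y/6}\le1-\frac1{6e}+\frac1{36}<0.97.$$

For $x\le2$, Jensen's inequality gives $u_2(x)\ge e^{-2}$. The two prices therefore differ by at least $c\delta$ on $\{X_T\le2\}$, an event of probability greater than $1/2$ when $\theta=2$. On this event every estimator misses one of the two prices by at least $c\delta/2$. The two error probabilities add up to at least $1/2-1/4$.

**Part (b).** Let $w=1/\lceil(nk)^{1/3}/\gamma\rceil$, where $\gamma$ is a small absolute constant. Since $k^5\le n$,

$$nkw^3\le\gamma^3,\qquad kw^2\le\gamma^2,\qquad k^2w\le\gamma.\tag{18}$$

Fix a nonzero smooth function $\chi$ with compact support in $(0,1)$ and $|\chi''|\le1/2$. For $\omega\in\{0,1\}^{1/w}$, put

$$H_\omega(y)=w^2\sum_{j=0}^{1/w-1}\omega_j\,\chi(y/w-j),\qquad F_\omega(y)=y+H_\omega'(y).$$

Let $Y$ be the stationary reflected diffusion on $[0,1]$ with generator $(1/F_\omega')\,d^2/dy^2$, and put $X=F_\omega(Y)$. The marginal law of $X$ is uniform, and its squared volatility lies in $[1,3]$. The map $F_\omega$ sends each cell $[jw,(j+1)w]$ onto itself.

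Let $q_\omega$ be the transition density of $Y$ over time $1/k$, with respect to $F_\omega'(y)\,dy$. The one-step Lebesgue density of $X$ is

$$p_\omega(x,x')=q_\omega(F_\omega^{-1}x,F_\omega^{-1}x').$$

Write $e_k(y)=\sqrt k\exp(-c\sqrt k|y|)$. After rescaling space by $\sqrt k$, Lemma B3 gives

$$|q_\omega-q_0|(y,z)\le Ckw^2e_k(y-z),\qquad\iint|q_\omega-q_{\omega'}|\,dy\,dz\le Ckw^3,\tag{19}$$

where $\omega'$ differs from $\omega$ in a single coordinate.

The density $q_0$ is a sum of reflected Gaussian densities. Its first and second derivatives are bounded by $C\sqrt k\,e_k(y-z)$ and $Ck\,e_k(y-z)$. The Cauchy-Schwarz inequality applied to that sum also gives $|\nabla\sqrt{q_0}|^2\le Ck\,e_k(y-z)$.

**(i) The prices are separated.** With $\beta(x)=e^{-x/k}$, define

$$\mathsf T_\omega f(y)=\int q_\omega(y,z)\,\beta(F_\omega(z))\,F_\omega'(z)\,f(z)\,dz.$$

This is a contraction in the supremum norm, and $u_\omega\circ F_\omega=\mathsf T_\omega^k1$. Each $f=\mathsf T_0^j1$ satisfies $|f|\le1$, $|f'|\le C\sqrt k$ and $|f''|\le Ck$.

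By (19), replacing $q_\omega$ by $q_0$ changes $\mathsf T_\omega f$ by $O(kw^2)$. Next, $\beta(F_\omega)F_\omega'-\beta$ is the derivative of

$$\int_z^{F_\omega(z)}\beta(y)\,dy=\beta(z)H_\omega'(z)+O(w^2/k),$$

which vanishes near both endpoints. Integrate by parts once, and a second time in the term containing $H_\omega'$. Since $|H_\omega|\le Cw^2$, we obtain $\|(\mathsf T_\omega-\mathsf T_0)f\|_\infty\le Ckw^2$. Telescoping over $k$ steps and using (18),

$$\|u_\omega\circ F_\omega-u_0\|_\infty\le Ck^2w^2\le C\gamma w.\tag{20}$$

For $1/3\le y<y'\le2/3$ we have $u_0(y)-u_0(y')\ge c(y'-y)$. To see this, drive two reflected Brownian motions with the same noise. They remain ordered. With probability bounded below, neither touches the boundary before time one, so their distance stays constant.

Let $x$ lie in cell $j$. If $\omega_j=0$, then $F_\omega^{-1}x=x$. If $\omega_j=1$, then $|F_\omega^{-1}x-x|\ge cw$ on a fixed proportion of the cell. By (20), for small $\gamma$ there is a set $\mathcal X$ of measure at least $c$, not depending on $\omega$, such that

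$$|u_\omega(x)-u_{\omega'}(x)|\ge cw\tag{21}$$

whenever $x\in\mathcal X$ and $\omega,\omega'$ differ only in the cell containing $x$.

**(ii) The laws are close.** Take such a pair. By the first bound in (19) and the bound on $\nabla\sqrt{q_0}$,

$$(\sqrt{p_\omega}-\sqrt{p_{\omega'}})^2(y,z)\le Ckw^2e_k(y-z).$$

If neither $y$ nor $z$ lies in the altered cell, the left side is also at most $|q_\omega-q_{\omega'}|(F_\omega^{-1}y,F_\omega^{-1}z)$. Hence the function $d(y)=\int(\sqrt{p_\omega}-\sqrt{p_{\omega'}})^2(y,z)\,dz$ satisfies

$$\sup_yd(y)\le Ckw^2,\qquad\int d(y)\,dy\le Ckw^3.$$

When time is counted in sampling steps, the state space has length $k$ in natural scale. Lemma B1(a) then bounds the sum of the first $n$ transition densities by $e(n+k)\le2en$. For the reversed sample started at $Z_0=x$, (18) gives

$$E_x\sum_{t<n}d(Z_t)\le C(kw^2+nkw^3)\le C\gamma^2.$$

By Lemma B4, the two conditional laws are within $1/2$ in total variation when $\gamma$ is small.

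Give $\omega$ the uniform prior. Since $Z_0$ is uniform for every $\omega$, it is independent of $\omega$. Condition on $Z_0=x\in\mathcal X$ and on all coordinates of $\omega$ except the one for the cell of $x$. By (21), the error is at least $cw/2$ with conditional probability at least $1/4$. Integration over $\mathcal X$ completes the proof. ■

## B Appendix B: Auxiliary Results

Let $X$ satisfy (A1) and be in natural scale. We use the following standard facts. For (P1) to (P3), see Itô and McKean (1965) or Borodin and Salminen (2002, Chapter II).

**(P1)** The process is recurrent and has a continuous, positive, symmetric transition density $p_t(y,z)$ with respect to $\pi$.

**(P2)** Define $G_t(y,z)=\int_0^\infty e^{-a/t}p_a(y,z)\,da$ and $\Gamma_t(y)=G_t(y,y)$. Then $G_t(y,z)=\psi_+(y\wedge z)\,\psi_-(y\vee z)$, where $\psi_\pm$ are positive and

$$\psi_+'(y)=\frac1t\int_{z<y}\psi_+\,d\pi,\qquad\psi_-'(y)=-\frac1t\int_{z>y}\psi_-\,d\pi,\qquad\psi_+'\psi_--\psi_+\psi_-'=1.$$

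Under $P_z$, the hitting time of $y$ has Laplace transform $G_t(z,y)/\Gamma_t(y)$ at $1/t$. In particular, the probability $Q_t(z,y)$ of hitting $y$ from $z$ by time $t$ is at most $eG_t(z,y)/\Gamma_t(y)$.

**(P3)** There is a jointly continuous local time with $\int_0^tf(X_a)\,da=\int f\ell_t\,d\pi$ and $E_z\ell_t(y)=\int_0^tp_a(z,y)\,da$. Under $P_x$, the local time at $x$, evaluated at an independent exponential time with mean $t$, is exponential with mean $\Gamma_t(x)$.

**(P4)** The process is a time-changed Brownian motion, so the second Ray-Knight theorem applies (Revuz and Yor, 1999, Chapter XI). Under $P_x$, let $\varsigma=\inf\{t:\ell_t(x)>l\}$. On each side of $x$, the process $y\mapsto\ell_\varsigma(y)$ is a nonnegative continuous martingale started at $l$. It has variance $2l|y-x|$ and is positive with probability $1-e^{-l/|y-x|}$. Consequently,

$$P_x\Big\{\sup_{t\le\varsigma}|X_t-x|>D\Big\}\le\frac{2l}D,\qquad P_x\Big\{\sup_y\ell_\varsigma(y)>D\Big\}\le\frac{2l}D,$$

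$$P_x\Big\{\inf_{y\in I,\,|y-x|\le D}\ell_\varsigma(y)<\frac l2\Big\}\le\frac{16D}l.$$

**Lemma B1.** *Let $0<t\le t'$, and let $|I|\le\infty$ be the length of $I$.*

*(a) We have $t\le\Gamma_t\le t+|I|$, $|d\Gamma_t/dy|\le1$ and $\Gamma_t\le\Gamma_{t'}\le(t'/t)\Gamma_t$. For integer $t$,*

$$\sum_{j=1}^tp_j(y,z)\le e\{\Gamma_t(y)\Gamma_t(z)\}^{1/2}.$$

*(b) We have*

$$\int_I\frac{dy}{\Gamma_t^2}\le\frac4t,\qquad\int_I\frac{\Gamma_t}{\Gamma_{t'}}\,d\pi\le4\Big(\frac t{t'}\Big)^{1/2}.$$

*(c) We have*

$$Q_t(z,y)\le\exp\Big(2-\frac1t\int_{[y,z]}\Gamma_t\,d\pi\Big),\qquad\int Q_t(z,y)\,\pi(dz)\le\frac{et}{\Gamma_t(y)}.$$

**Proof of Lemma B1: Part (a).** The function $a\mapsto p_a(y,y)=\|p_{a/2}(y,\cdot)\|^2$ is nonincreasing and at least one. This gives $\Gamma_t\ge t$ and the comparison of $\Gamma_t$ with $\Gamma_{t'}$. It also gives

$$\sum_{j=1}^tp_j(y,y)\le\int_0^tp_a(y,y)\,da\le e\Gamma_t(y).$$

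The bound for $y\ne z$ follows from $p_j(y,z)^2\le p_j(y,y)p_j(z,z)$ and the Cauchy-Schwarz inequality. The Wronskian identity shows that $\Gamma_t$ and $G_t(y,\cdot)$ are 1-Lipschitz. Since $\int G_t(y,z)\,\pi(dz)=t$, we obtain $\Gamma_t\le t+|I|$.

**Part (b).** Put $\alpha_\pm=\pm\psi_\pm'/\psi_\pm\ge0$. By (P2),

$$\alpha_++\alpha_-=1/\Gamma_t,\qquad\pm d\alpha_\pm=t^{-1}d\pi-\alpha_\pm^2\,dy,\qquad\alpha_+(y)\le t^{-1}\pi\{z:z<y\}.$$

Integration gives $\int\alpha_+^2\,dy\le1/t$, and the same holds for $\alpha_-$ by symmetry. This proves the first inequality. It also shows that $1/\Gamma_t$, whose derivative is $\alpha_-^2-\alpha_+^2$, has total variation at most $2/t$.

Let $\zeta=\psi_+'\psi_-$, which lies in $[0,1]$. Differentiation gives

$$\frac1t\,\Gamma_t\,d\pi=d\zeta+\frac{\alpha_+\alpha_-}{\alpha_++\alpha_-}\,dy.\tag{22}$$

The last fraction is at most $1/(4\Gamma_t)$. Divide (22) by $\Gamma_{t'}$ and integrate. Integration by parts bounds the $d\zeta$ term by $3/t'$. The Cauchy-Schwarz inequality bounds the other term by $(tt')^{-1/2}$. Multiplication by $t$ gives the second inequality.

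**Part (c).** Let $z<y$; the other case is symmetric. The fraction in (22) is at most $\alpha_+$, so

$$\frac1t\int_{[z,y]}\Gamma_t\,d\pi\le1+\log\frac{\psi_+(y)}{\psi_+(z)}.$$

Combine this with $Q_t(z,y)\le e\psi_+(z)/\psi_+(y)$. The second inequality follows by integrating the bound in (P2). ■

**Lemma B2.** *Let $N_t(J)=\sum_{j=1}^t\mathbf 1\{X_j\in J\}$ and $O_t(J)=\int_0^t\mathbf 1\{X_a\in J\}\,da$. For every $\varepsilon>0$ there is $C$, depending only on $\varepsilon$, such that for every integer $t\ge2$,*

$$P\Big\{\sup_J|N_t(J)-O_t(J)|>C\sqrt t\,\log t\Big\}\le\varepsilon,$$

*where the supremum is over all intervals.*

**Proof of Lemma B2.** The first step is a spectral calculation of the kind used by Altmeyer and Chorowski (2018). Let $\mathsf P_a$ be the transition semigroup, and put

$$\bar{\mathsf P}=\int_0^1\mathsf P_a\,da,\qquad f=\mathbf 1_J,\qquad D_j=f(X_j)-\int_{j-1}^jf(X_a)\,da.$$

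For $j\ge1$, reversibility gives

$$E(D_1D_{1+j})=\langle(1-\bar{\mathsf P})f,\ \mathsf P_{j-1}(\mathsf P_1-\bar{\mathsf P})f\rangle\le0,$$

because $e^{-\lambda}\le(1-e^{-\lambda})/\lambda\le1$ for $\lambda>0$. Hence

$$E\{N_t(J)-O_t(J)\}^2\le4t\,\pi(J).\tag{23}$$

Let $d\mu=\Gamma_t\,d\pi$. Take nested dyadic partitions of $I$ into intervals of $\mu$-measure $2^l$, for $0\le l\le\lceil2\log_2t\rceil$. Outermost intervals may be smaller. By (23), the largest error $|N_t-O_t|$ in any one partition has second moment at most $4t$.

For an interval $J$ of level zero, $\sup_zE_zO_t(J)\le e\mu(J)\le e$. The Markov property gives $EO_t(J)^2\le2et\,\pi(J)$. So the largest occupation time at level zero has second moment at most $2et$.

By Lemma B1(c), the range of the path has $\mu$-measure at most $t^2$, except with probability $2e^{2-t/2}$. Any interval within such a range is a union of at most two intervals from each level and two parts of level-zero intervals. On a part of $J$, the error is at most $O_t(J)+|N_t(J)-O_t(J)|$. Markov's inequality proves the claim for large $t$. For bounded $t$ it is trivial. ■

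**Lemma B3.** *Let $R\ge1$, and let $\varrho,\tilde\varrho:[0,R]\to[1/2,3/2]$ be smooth. Suppose that $\tilde\varrho-\varrho=H''$, where $H$ vanishes near both endpoints. Let $q$ be the time-one transition density, with respect to $\varrho\,dy$, of the reflected diffusion with generator $\varrho^{-1}d^2/dy^2$. Define $\tilde q$ in the same way. Then*

$$|\tilde q-q|(y,z)\le C\Big\{(|H(y)|+|H(z)|)\,e^{-c|y-z|}+\int|H(v)|\,e^{-c|y-v|-c|v-z|}\,dv\Big\}.$$

**Proof of Lemma B3.** Consider complex $\lambda$ with $|\lambda|\ge1$ and $|\arg\lambda|\le135^\circ$. The resolvent kernel $g=g_\lambda(y,\cdot)$ solves $\lambda\varrho g-g''=\delta_y$ with Neumann boundary conditions.

Following Combes and Thomas (1973), multiply this equation by $e^{2c|\cdot-y|}\bar g$ and integrate by parts. In the stated region, $|A+\lambda A'|\ge c_0(A+A')$ for $A,A'\ge0$ and an absolute constant $c_0>0$. For small $c$ the cross term is absorbed, and

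$$\|e^{c|\cdot-y|}g\|_{H^1}^2\le C|g(y)|.$$

The Sobolev inequality on an interval of length at least one now gives $|g(z)|\le Ce^{-c|y-z|}$. Integrating the differential equation from the endpoints gives $|g'(z)|\le C|\lambda|e^{-c|y-z|}$. The same bounds hold for $\tilde g_\lambda$.

The resolvent identity and two integrations by parts give

$$(\tilde g_\lambda-g_\lambda)(y,z)=-\lambda\int H(v)\,\partial_v^2\{g_\lambda(y,v)\,\tilde g_\lambda(v,z)\}\,dv.$$

The second derivative has atoms at $y$ and $z$ of size at most $Ce^{-c|y-z|}$. Its density is at most $C|\lambda|^2e^{-c|y-v|-c|v-z|}$. Thus the asserted bound holds for $\tilde g_\lambda-g_\lambda$ with an extra factor $|\lambda|^3$. Invert the Laplace transform along the boundary of the region, on which $|\lambda^3e^\lambda|$ is integrable. ■

The last lemma is a discrete form of an inequality of Kabanov, Liptser and Shiryaev (1986).

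**Lemma B4.** *Consider two Markov chains started at the same point, with positive transition densities $p$ and $p'$. Put $d(y)=\int(\sqrt p-\sqrt{p'})^2(y,z)\,dz$. For $0<a<1$, the total variation distance between the laws of their first $n$ steps is at most*

$$\sqrt a+a^{-1}E\sum_{t<n}d(Z_t),$$

*where $Z$ is the first chain.*

**Proof of Lemma B4.** Let $\sigma$ be the first $t$ with $\sum_{j\le t}d(Z_j)>a$, truncated at $n$. The square root of the likelihood ratio at time $t$, divided by $\prod_{j<t}\{1-d(Z_j)/2\}$, is a martingale with mean one. At time $\sigma$ the product is at least $1-a/2$.

The Hellinger affinity of the two laws on $\mathcal F_\sigma$ is therefore at least $1-a/2$, and their total variation distance there is at most $\sqrt a$. Passing to $\mathcal F_n$ adds at most $P(\sigma<n)$, which is bounded by Markov's inequality. ■
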